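# Combining Multiple Heuristics with Limited Training Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** A schedule for $k$ heuristics with running times up to $B$ is learned by running the heuristics on sample instances. We ask what can be learned from $\tilde O(kB^{1+\eta})$ units of such running time, when all other computation is free. Let $L=\lceil 1/\eta\rceil$. For the mean running time of resource sharing schedules, allowing an additive error $\delta B$ for any fixed $\delta>0$, the best approximation ratio is exactly $(1+\sqrt{1-1/L})^2$ among learners that fix the timeouts for each instance in advance. Among all learners this ratio is optimal for $\eta\ge1/2$, and within $0.35\%$ of optimal for every $\eta$.

We also prove a general law, for any bounded monotone Lipschitz loss with timeout $B$, and for both resource sharing and task switching. Learners that fix their timeouts in advance can guarantee exactly what is achievable with a Las Vegas algorithm that is $L$ times faster than the benchmark schedule and succeeds with probability $1/L$. In this general form the learned schedule is randomized and meets its resource budget in expectation. The lower bounds are unconditional and take $k$ polynomially larger than $B$.

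## 1 Introduction

Heuristics for a hard problem such as SAT tend to be slow on different instances, so dividing the processor among several of them can be much faster than using any one [5, 6]. Sayag, Fine and Mansour [12] formalized two ways to do this. A *resource sharing* schedule gives each heuristic a fixed fraction of the processor, and a *task switching* schedule interleaves the heuristics in a fixed order. They proposed to measure all $k$ heuristics on a sample of instances and to use the best schedule for the sample from then on.

These measurements consume the very resource that the schedule is meant to save. If a run can last $B$ time units, one sample instance can cost $kB$. We study how the quality of the learned schedule depends on the total time spent running heuristics during training. We allow training time $\tilde O(kB^{1+\eta})$, which is about $B^\eta$ full runs per heuristic. Our bounds depend on $\eta$ only through the integer $L=\lceil1/\eta\rceil$.

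Our first result describes what the learner loses, for a general objective. Take any benchmark schedule, and imagine a Las Vegas algorithm that runs $L$ times faster but succeeds with probability only $1/L$, independently in each run. The learner can do as well as the best use of this algorithm, and in the worst case it can do no better (Theorem 2). The upper bound uses randomized schedules that meet the processor budget in expectation. The lower bound is for *preset* learners, which may adapt from one instance to the next but fix all timeouts for an instance before running on it.

Our second result concerns the main objective of [12], the mean running time of an ordinary resource sharing schedule. The optimal ratio for preset learners is
$$\alpha_L=\Bigl(1+\sqrt{1-1/L}\Bigr)^2$$
(Theorem 5). Arbitrary learners gain nothing when $L\le2$, and less than $0.35\%$ otherwise (Theorem 9).

| Exponent | Ratio achieved | Lower bound for all learners |
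|---|---|---|
| $\eta\ge1$ | $1$ | $1$ |
| $1/2\le\eta<1$ | $3/2+\sqrt2\approx2.914$ | $3/2+\sqrt2$ |
| $1/3\le\eta<1/2$ | $\approx3.300$ | $\approx3.288$ |
| $1/4\le\eta<1/3$ | $\approx3.482$ | $\approx3.476$ |
| $\eta\to0$ | $\to4$ | $\to4$ |

Thus time $\tilde O(kB^2)$ gives a nearly optimal schedule, while time $kB^{1.99}$ gives no better worst-case ratio than $\tilde O(kB^{1.5})$.

The closest earlier work, besides [12] and the independent work of Petrik and Zilberstein [11], is by Streeter, Golovin and Smith [14]. They gave sample bounds, a no-regret strategy, and a polynomial time 4-approximation for task switching. Improving the factor 4 is NP-hard, by the hardness of min-sum set cover [3]. The same factor can be achieved online [13, 15]; see also [4]. These results bound computation, sample size or regret. We know of no earlier result that determines the achievable ratio as a function of training time.

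Training time is the standard measure in algorithm configuration [7, 16], but the goal there is to select a single heuristic. Scheduling independent runs of a Las Vegas algorithm was studied by Luby, Sinclair and Zuckerman [8]. Our heuristics are deterministic, and the Las Vegas algorithm arises from the learner's lack of information.

Section 2 defines the model. Section 3 proves the general law, Section 4 treats mean running time, and Section 5 gives lower bounds for arbitrary learners.

## 2 Model

There are $k\ge2$ heuristics. On instance $x$, heuristic $j$ needs time $\tau_j(x)\in\{1,\dots,B\}\cup\{\infty\}$. Instances are drawn independently from an unknown distribution $Q$. In Sections 4 and 5 all times are finite, as in [12].

An *allocation* $a$ consists of nonnegative, nondecreasing, right-continuous functions $a_j(t)$, the time given to heuristic $j$ by time $t$. Its cost on $x$ is
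$$cost(x,a)=\min\{t: a_j(t)\ge\tau_j(x)\text{ for some }j\},$$
or $\infty$ if there is no such $t$.

A *task switching schedule* is an allocation with $\sum_ja_j(t)\le t$ for all $t$. Executing its time units in order of completion gives a unit-step schedule, as in [12], of no larger cost. A *resource sharing schedule* is the special case $a_j(t)=s_jt$, and we identify it with its vector of shares $s$. An *elastic schedule* is a random allocation, independent of the instance, with $E\sum_ja_j(t)\le t$ for all $t$. In the resource sharing model its functions must be linear.

A *learner* knows $k$ and $B$. It may draw instances, run, suspend and resume any heuristic on any of them, and observe terminations. Its *training time* is the worst-case total length of these runs. It is *preset* if it works in rounds as follows: it chooses a timeout for each heuristic, possibly zero and possibly depending on earlier rounds, and then performs these runs on one fresh instance.

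A *loss* is a nondecreasing Lipschitz function $\ell$ with $\ell(0)=0$ and $\ell(t)=1$ for $t\ge1$. The loss of a schedule is $E\,\ell(cost/B)$. Its *profile* is the random variable $c=cost/B$, replaced by $\infty$ when it exceeds 1.

Throughout, $p=1/L$ and $q=1-p$. For $L\ge2$ we put $\lambda=\ln(1/q)$.

**Definition 1.** A *plan* is a random finite family of nonnegative, nondecreasing, right-continuous functions $u_i$ with $E\sum_iu_i(t)\le Lt$ for all $t$. In the resource sharing model they must be linear. Mark each index independently with probability $p$. The *Las Vegas value* of a profile $c$ is
$$LV_L(c)=\inf_{\text{plans}}E\,\ell\bigl(\min\{t: u_i(t)\ge c\text{ for some marked }i\}\bigr),$$
where the plan, the marks and $c$ are independent.

Here $u_i(t)/L$ is the processor time given to run $i$ of the Las Vegas algorithm. A marked run succeeds after time $c/L$.

Hidden constants may depend on $L$, the loss and the accuracy parameters, but not on $k$, $B$ or $Q$. The notation $\tilde O$ also hides powers of $\log(kB)$. **In all proofs we divide time by $B$**, so finite running times are multiples of $1/B$ in $(0,1]$.

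## 3 Learning with an Arbitrary Loss

**Theorem 2.** *Fix one of the two models, an integer $L\ge1$, a loss $\ell$ and $\delta>0$.*

*(a) There is a preset learner with training time $O(kB\min(k,B)^{1/L}\log(kB))$ that outputs an elastic schedule. For every $Q$, and every ordinary schedule with profile $c$, the expected loss of the output is at most $LV_L(c)+\delta$.*

*(b) Let $L\ge2$, and let $c$ take finitely many values, each rational in $(0,1]$ or infinite. Consider any preset learner with training time $\tilde O(kB^{1+\eta})$, where $\eta<1/(L-1)$, that outputs an elastic schedule. There are $B$, $k=O(B^5)$ and $Q$ such that some resource sharing schedule has profile $c$, while the expected loss of the output is at least $LV_L(c)-\delta$.*

**Algorithm overview:** We split the benchmark into $L$ parts according to the lengths of its runs. A part with long runs uses few heuristics, so few samples suffice to learn it. A part with short runs needs many samples, but they are cheap. The learner can therefore imitate any one part, together with its correlation with everything selected earlier. A uniformly random part uses a $1/L$ fraction of the benchmark's time in expectation, and contains the completing heuristic with probability $1/L$. This is the Las Vegas algorithm.

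**A Library of Routines:** Let $\rho=\min(k,B)^{1/L}$, and let $\gamma$ be a small constant with $1/\gamma$ an integer. A *routine of level $g\in\{1,\dots,L\}$* is a schedule $A=(a_j)$ of the given model in which at most $\rho^g$ heuristics have $a_j(1)>0$, and all have $a_j(1)\le\rho^{1-g}$. Task switching routines are frozen after time 1.

The *usage* of $A$ is $U_A(t)=\sum_ja_j(t)$. Its *outcome* $Y(A)$ is its cost rounded up to a multiple of $\gamma$, or $\infty$ if the cost exceeds 1.

**Lemma 3.** *Fix $n$ and $\gamma$. In normalized time $O(k\rho\log(kB))$, a preset learner can build a library of $O(1)$ routines in $n$ stages so that the following holds with probability at least $1-\gamma$. Let $Z_i$ be the vector of outcomes of the routines added in stages $1,\dots,i$. For every $i$ and every routine $A$, some routine $A'$ added in stage $i$ satisfies:*

1. *The laws of $(Z_{i-1},Y(A))$ and $(Z_{i-1},Y(A'))$ are within total variation distance $3\gamma$.*
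2. *$|U_A(t)-U_{A'}(t)|\le\gamma$ at all multiples $t\le1$ of $\gamma$.*

*In addition, the learner knows the law of $Z_n$ within distance $\gamma$.*

*Proof.* Suppose that the library has constant size before stage $i$, so $Z_{i-1}$ takes $O(1)$ values. Treat each level $g$ separately.

The function $Y(A)$ is determined by the support of $A$ and the integers $\lfloor Ba_j(t)\rfloor$ at multiples $t\le1$ of $\gamma$. There are thus $\exp(O(\rho^g\log(kB)))$ such functions. By Hoeffding's inequality, $O(\rho^g\log(kB))$ fresh instances suffice to estimate all the laws of $(Z_{i-1},Y(A))$ within $\gamma$, with any desired constant confidence.

On each instance, run every heuristic for time $\rho^{1-g}$ and every library routine up to time 1. These timeouts are preset, and they reveal all the required outcomes. Since $\rho^g\le k$, the total time is
$$O(\rho^g\log(kB))\cdot(k\rho^{1-g}+O(1))=O(k\rho\log(kB)).$$

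Partition the possible estimated laws and usage vectors into $O(1)$ cells of diameter $\gamma$, and add one routine from each occupied cell. This gives properties 1 and 2, and the library still has constant size. Finally, $O(1)$ more instances suffice to estimate the law of $Z_n$. ∎

The constants in Lemma 3 grow like a tower in $n$. The algorithm of Section 4 avoids this.

*Proof of Theorem 2(a).* Choose $n$ with $q^n\le\delta/4$, and then choose $\gamma$ sufficiently small.

Running a routine $(a_j)$ *along* a function $u$ means using the allocation $a_j(u(t))$. When several routines are run, their allocations are added. The learner considers all elastic schedules obtained by running library routines along random functions, which are linear in the resource sharing model. It scores such a schedule by the loss obtained when a routine $A$ counts as finished once $u(t)\ge Y(A)$.

The score is an upper bound on the true loss, and it is the expectation of a $[0,1]$-valued function of $Z_n$. So the learner knows all scores within $\gamma$, and it outputs a nearly minimal one. It remains to exhibit a good candidate.

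Fix a benchmark $a$ with profile $c$. Delete the heuristics with $a_j(1)<1/B$. This preserves the profile and leaves at most $\rho^L$ heuristics. For $g<L$, let $A_g$ be the restriction of $a$ to the heuristics with $\rho^{-g}<a_j(1)\le\rho^{1-g}$, and let $A_L$ contain the rest. Then $A_g$ is a routine of level $g$. Let $A_{i,g}$ be its representative in stage $i$.

Fix a plan whose value is within $\delta/4$ of $LV_L(c)$. Given the plan and $c$, the probability of not finishing by time $t$ is $q^{|\{i:u_i(t)\ge c\}|}$. We may therefore sort the functions pointwise and keep only the $n$ largest, at an extra loss of at most $q^n$. Write them as $u_1\le\dots\le u_n$, padding with zeros if necessary.

Choose $g_1,\dots,g_n$ independently and uniformly, and run $A_{i,g_i}$ along $u_i(t)+\sqrt\gamma\,t$. Condition on the plan and fix $t\ge\sqrt\gamma$. Let $R_i$ be the probability that $Y(A_{h,g_h})>u_h(t)+\gamma$ for all $h\le i$.

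By Lemma 3, replacing $A_{i,g_i}$ by $A_{g_i}$ changes this probability by at most $3\gamma$. If $c\le u_i(t)$, then $Y(A_g)\le u_i(t)+\gamma$ for at least one $g$. As in the analysis of the greedy algorithm for coverage [10], we obtain
$$R_0=1,\qquad R_i\le qR_{i-1}+p\Pr[c>u_i(t)]+3\gamma. \tag{1}$$
Because the $u_i$ are sorted, the quantities $E\,q^{|\{h\le i:u_h(t)\ge c\}|}$ satisfy the same recursion with equality and without the term $3\gamma$. Integrating against $d\ell$ shows that the score is at most $LV_L(c)+\delta/2+O(\sqrt\gamma)$.

By property 2,
$$\sum_gU_{A_{i,g}}(u)\le(1+L\gamma)u+(L+1)\gamma\qquad\text{for all }u\ge0.$$
The constant term is absent for resource sharing. Hence the expected total allocation by time $t$ is at most $(1+O(\sqrt\gamma))t+O(\gamma)$. Slowing down by a factor $1+O(\sqrt\gamma)$, and delaying by $O(\gamma)$ for task switching, gives an elastic schedule. This adds $O(\sqrt\gamma)$ to the score. Failure of Lemma 3 adds at most $\gamma$ to the expected loss. ∎

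**The Hard Distributions:** Let the finite values of $c$ be multiples of $1/d$. For an integer $D\to\infty$, put
$$m_g=D^{g-1},\qquad m=m_L,\qquad B=dLm,\qquad K=m^5.$$
There are $L$ levels of $K$ heuristics each. Level $g$ is divided into $m_g$ *slots* of equal size.

An instance consists of a value of $c$, an independent uniformly random *live* slot in each level, and a bit for each heuristic in a live slot. A heuristic of level $g$ needs time $c/(Lm_g)$ if it is live and its bit is 1. Otherwise it never terminates.

- In the *null* distribution $Q_0$, the bits are independent and equal 1 with probability $p$.
- A *secret* $S$ consists of one uniformly random *special* heuristic from each slot. The *planted* distribution $Q_S$ differs from $Q_0$ in one respect: exactly one of the $L$ live special heuristics, chosen uniformly, has bit 1.

Under $Q_S$, giving share $1/(Lm_g)$ to each special heuristic of level $g$ yields profile $c$.

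Under $Q_0$, every elastic schedule has loss at least $LV_L(c)$. To see this, associate with each live heuristic $j$ of level $g$ the function $Lm_ga_j(t)$. Since $j$ is live with probability $1/m_g$, these functions form a plan, and the bits are its marks.

A run of level $g$ reveals nothing unless it lasts at least $1/(dLm_g)$. Call such a run a *query*, and give it *price* $1/m_g$. We strengthen the learner by revealing, after each round with a query, the value of $c$, the live slots, and the bits of all queried live heuristics.

**Lemma 4.** *Suppose that a preset learner pays total price at most $Kw$, where $w=o(D)$. Then its transcripts under $Q_0$ and under $Q_S$, for random $S$, have total variation distance $o(1)$.*

*Proof.* We use the second moment method with a stopping rule. Fix the learner's coins, and let $n_j$ count the queries to heuristic $j$. Say that $S$ is *overloaded* if, for some level $g$, its special heuristics of that level have together received more than $Dm_g^2$ queries. Modify the planted experiment by drawing instances from $Q_0$, starting with the first round whose queries overload $S$.

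Let $\Lambda_S$ be the likelihood ratio of the modified transcript with respect to the null transcript. It is a product of one factor $f_S$ per round. Before overload, $f_S$ is the density of the queried live special bits with respect to independent bits. It is at most $q^{1-L}\le e$. Its null expectation given any single bit is 1, because each bit has the same marginal in both distributions.

Consider secrets $S,S'$ and let $C=S\cap S'$, with $C_g$ its part in level $g$. Condition on the past, which determines the queries of the next round, and on the live slots of that round. If at most one member of $C$ is both live and queried, then $E_0[f_Sf_{S'}]=1$. Indeed, given the shared bit, if there is one, the factors are independent with mean 1. The expectation is also 1 after either secret is overloaded. In every case it is at most $e$.

The queries are fixed before the live slots are drawn. So the probability that two members of $C$ are live and queried is at most
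$$\sum_{g<g'}\frac{|\{j\in C_g:\ j\text{ is queried}\}|}{m_g}\cdot\frac{|C_{g'}|}{m_{g'}}.$$
Summed over the rounds before $S$ is overloaded, this is at most $\sum_{g<g'}Dm_g|C_{g'}|/m_{g'}\le L|C|$. Dividing each factor $f_Sf_{S'}$ by its expectation given the past produces a martingale. It follows that
$$E_0[\Lambda_S\Lambda_{S'}]\le e^{2L|C|},\qquad\text{and}\qquad E_0[\Lambda_S\Lambda_{S'}]=1\ \text{ if }|C|\le1.$$

For independent secrets, $|C|$ is a sum of independent indicators with total mean $\sum_gm_g^2/K=O(m^2/K)$. Hence $\Lambda=E_S\Lambda_S$ has mean 1 and variance $O(m^2/K)$. The same holds for $\Lambda_j=E_S[\Lambda_S\mid j\in S]$, since the conditioning forces only one common heuristic. In particular, the modified and null transcripts are at distance $o(1)$.

It remains to bound the probability of overload in the modified experiment. For $j$ in level $g$, put $\bar n_j=\min(n_j,Dm_g^2)$. By Markov's inequality, the probability of overload in level $g$ is at most
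$$\frac1{Dm_g^2}\cdot\frac{m_g}K\sum_jE_0[\Lambda_j\bar n_j]\le\frac{Kwm_g}{Dm_gK}+\frac{m_g}K\sum_jE_0|\Lambda_j-1|=\frac wD+O\Bigl(\frac{m^2}{\sqrt K}\Bigr)=o(1),$$
where the sums range over level $g$. The modified and planted experiments agree until overload. ∎

*Proof of Theorem 2(b).* Extend the learner by one round that evaluates its output on a fresh instance. This takes time at most $k$. The total price is $Kw$ with $w=\tilde O(1+D^{\eta(L-1)})=o(D)$. The observed loss lies in $[0,1]$ and has expectation at least $LV_L(c)$ under $Q_0$. By Lemma 4, its expectation under some $Q_S$ is at least $LV_L(c)-o(1)$. ∎

## 4 Mean Running Time

We return to ordinary schedules and finite running times. Let $opt$ be the least expected cost of a resource sharing schedule. A ratio $\alpha$ is *attainable at exponent $\eta$* if, for every $\delta>0$, some learner with training time $\tilde O(kB^{1+\eta})$ outputs a resource sharing schedule of expected cost at most $\alpha\cdot opt+\delta B$, for all $k$, $B$ and $Q$.

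**Theorem 5.** *Let $\eta>0$ and $L=\lceil1/\eta\rceil$.*

*(a) The least ratio attainable at exponent $\eta$ by preset learners is $\alpha_L=(1+\sqrt q)^2$. For $L\ge2$, the lower bound holds even if the learner may output a task switching schedule.*

*(b) For every $\delta>0$, a learner that is not preset achieves expected cost at most $(\alpha_L+\delta)\,opt$, with no additive term, in training time $O(kB\min(k,B)^{1/L}\log^2(kB))$.*

**The Algorithm:** Fix $\delta\le1/2$, and now let $\rho=\min(k,B/\delta)^{1/L}$. For a share vector $s$, put
$$\bar c(s)=\min(cost(x,s),1/\delta),\qquad \mu(s)=E\,\bar c(s).$$
Shares below $\delta/B$ do not affect $\bar c$.

A *move of level $g$* replaces $s$ by $\sigma s+b$. Here $\sigma\ge\delta$, the vector $b\ge0$ has at most $\rho^g$ nonzero entries, each at most $\rho^{1-g}$, and $\sigma+\sum_jb_j\le1$. A move increases $\bar c$ by a factor of at most $1/\delta$. The algorithm starts from $s=0$ and repeatedly makes the empirically best move.

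**Lemma 6.** *From every $s$ there is a move to some $s'$ with*
$$\mu(s')\le\sqrt q\,\mu(s)+(1-\sqrt q)\,\frac{\alpha_L\,opt}{1-\delta}.$$

*Proof.* Take an optimal $s^*$ and delete its shares below $\delta/B$. For $L=1$, use $s'=\delta s+(1-\delta)s^*$.

For $L\ge2$, split $s^*=\sum_gs^*_g$ by the sizes of the shares, as in Section 3. Let $\beta_g$ be the total share of $s^*_g$, and let $y=1/(\sqrt q+q)\le1$. Then
$$s^g=\frac{s+ys^*_g}{1+y\beta_g}$$
is a move of level $g$.

On every instance, $\bar c(s^g)\le(1+y\beta_g)\bar c(s)$ for all $g$. For at least one $g$ we also have $\bar c(s^g)\le(1+y\beta_g)\bar c(s^*)/y$. Namely, take the level of the completing heuristic of $s^*$, or any level if $\bar c(s^*)=1/\delta$. Therefore
$$\sum_g\frac{\mu(s^g)}{1+y\beta_g}\le(L-1)\mu(s)+\frac{opt}y.$$
By convexity, $\sum_g(1+y\beta_g)^{-1}\ge L/(1+y/L)=L\sqrt q$. Hence some $g$ satisfies
$$\mu(s^g)\le\sqrt q\,\mu(s)+p(1+\sqrt q)\,opt.$$
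Finally, $p(1+\sqrt q)=(1-\sqrt q)\alpha_L$. ∎

*Proof of the upper bounds in Theorem 5.* Fix a small constant $\varepsilon$, and suppose that we know a number $\hat\mu\ge\mu(s)$. Restrict $\sigma$ and the nonzero $b_j$ to sufficiently fine geometric grids starting at $\delta$ and $\delta/B$. This leaves $\exp(O(\rho^g\log(kB)))$ moves of level $g$.

For each move, $\bar c$ lies in $[0,1/\delta]$ and has mean at most $\hat\mu/\delta$. By Bernstein's inequality, $O(\rho^g\log(kB)/\hat\mu)$ instances for each level $g$ suffice to find a move within $\varepsilon\hat\mu$ of the best. The failure probability can be made any fixed inverse power of $kB$.

To evaluate all moves of level $g$ on an instance, first run $s$ to observe $\bar c(s)$. Then run each heuristic for time $\rho^{1-g}\bar c(s)/\delta$. With the same confidence, the values $\bar c(s)$ in the sample sum to $O(\rho^g\log(kB))$. So one iteration takes time $O(k\rho\log(kB))$. We stop training if this bound is exceeded.

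For (b), obtain $\mu(s)\le\hat\mu\le4\mu(s)$ from the stopping rule theorem of [2]. It states that sampling a $[0,1]$-valued variable until the sum reaches $O(\log(1/\beta))$ estimates its mean within a factor 2, with probability $1-\beta$. This takes time $O(\log(kB))$.

The recursion of Lemma 6 now holds with $\sqrt q+4\varepsilon$ as the coefficient of $\mu(s)$. Since $opt\ge1/B$, after $O(1+\log B)$ iterations we have $\mu(s)\le(1+O(\delta))\alpha_L\,opt$. Output $(1-\delta)s$, with the remaining share $\delta$ given to an arbitrary heuristic. The cost of this schedule is at most $\bar c(s)/(1-\delta)$, and never more than $1/\delta$. A total failure probability of $\delta^2/B$ therefore adds at most $\delta\cdot opt$.

For the preset version, use $1/\delta$ in place of $\hat\mu$, and in place of $\bar c(s)$ in the timeouts. The time bound is unchanged. The extra error is additive, and is $O(\delta)$ when $\varepsilon$ is small enough. In both cases, rescale $\delta$. ∎

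**The Lower Bound:** For a large constant $I$, use the profile
$$\Pr[c=z/I]=\frac1{\zeta z^2}\quad(z=1,\dots,I),\qquad \zeta=\sum_{z\le I}z^{-2}. \tag{2}$$
Its mean is at most $(1+\ln I)/(\zeta I)$. Inverse square weights also underlie the factor 4 for min-sum set cover [3]. The following estimate is used here and in Section 5.

**Lemma 7.** *Let $\varphi$ be a bounded, exponentially decaying probability density on $[0,\infty)$. Put $\psi(n)=\int_n^\infty\varphi$ and $A=\int_0^\infty\sqrt\varphi$. If $n_z(t)\ge0$ and $\sum_zn_z(t)\le LIt$, then*
$$\int_0^1\sum_{z=1}^I\frac{\psi(n_z(t))}{\zeta z^2}\,dt\ \ge\ \frac{A^2\ln I-O(1)}{\zeta LI},$$
*where the constant does not depend on $I$.*

*Proof.* Put $v=LIt$ and $\kappa=A^2/v^2$. For every $n\ge0$,
$$\psi(n)/z^2+\kappa n\ge\int_0^\infty\min(\varphi(y)/z^2,\kappa)\,dy.$$
Since $\int_0^\infty\min(\varphi/z^2,\kappa)\,dz=2\sqrt{\varphi\kappa}$, we have
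$$\sum_{z=1}^I\min(\varphi/z^2,\kappa)\ge2\sqrt{\varphi\kappa}-\min(\kappa,2\sqrt{\varphi\kappa})-\varphi/I.$$
The middle term is at most $\sqrt2\,\kappa^{3/4}\varphi^{1/4}$. Integrating over $y$ gives
$$\sum_z\frac{\psi(n_z)}{z^2}\ge2A\sqrt\kappa-\kappa v-O(\kappa^{3/4})-\frac1I=\frac{A^2}v-O(v^{-3/2})-\frac1I.$$
Now integrate over $1\le v\le I$. ∎

*Proof of the lower bound in Theorem 5(a).* The case $L=1$ is trivial. For $L\ge2$, take $\ell(t)=\min(t,1)$ and the profile (2).

Given a task switching plan, let $N_z(t)$ count the indices with $u_i(t)\ge z/I$. Then $\sum_zEN_z(t)\le LIt$. Take $\varphi(y)=pq^{\lfloor y\rfloor}$. The function $\psi$ is convex and equals $q^n$ at each integer $n$, so $Eq^{N_z}\ge\psi(EN_z)$. Also $A^2=p/(1-\sqrt q)^2=L\alpha_L$.

Lemma 7 gives $LV_L(c)\ge(\alpha_L-o(1))Ec$ as $I\to\infty$. For $\alpha<\alpha_L$, fix $I$ with $LV_L(c)>\alpha Ec$, and apply Theorem 2(b) with $\delta$ smaller than half this difference. Finally, replace infinite running times by 1. This gives the learner no information, and it does not change $\min(cost,1)$ for an ordinary schedule. ∎

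**Task Switching Benchmarks:** When both the benchmark and the output are ordinary task switching schedules, we obtain the following bounds.

**Proposition 8.** *For $L=\lceil1/\eta\rceil\ge2$, the least ratio attainable in this setting by preset learners lies between $\alpha_L$ and*
$$\frac{2p(1+\sqrt q)}{\lambda\sqrt q}=4-\frac1L+O(L^{-2}).$$

*Proof.* The lower bound follows from Theorem 5(a).

For the upper bound, let $t_i=\delta q^{-(i+\xi)/2}$ with $\xi$ uniform in $[0,1]$. Let $n$ be the last index with $t_n<1$; it is bounded by a constant. Use the library of Lemma 3. For $i=1,\dots,n$ in turn, execute the allocation of $A_{i,g_i}$ at time $t_i+\gamma$. Then run any heuristic to completion.

Let $c'=\min(c,1)$, and define $\bar R_0=1$ and $\bar R_i=q\bar R_{i-1}+p\Pr[c'>t_i]$ for all $i\ge1$. By (1), the expected cost is at most
$$p\sum_{i\le n}t_i\bar R_{i-1}+\bar R_n+O(\gamma).$$
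Moreover, $p\sum_{i>n}t_i\bar R_{i-1}=(1+\sqrt q)t_{n+1}\bar R_n\ge\bar R_n$. So, up to $O(\gamma)$, the expected cost is at most
$$p\sum_{i\ge1}t_i\bar R_{i-1}=O(\delta)+\frac{p(1+\sqrt q)}{\sqrt q}\sum_{i\ge1}t_i\Pr[c'>t_i].$$
The last sum has expectation at most $2Ec'/\lambda$ over $\xi$.

Charging each executed routine in full makes the cost of every such candidate a bounded function of the library outcomes. The learner can therefore select a nearly best candidate. ∎

## 5 Arbitrary Learners

A learner that adapts within an instance can locate the live slots of Section 3, so different distributions are needed.

**Theorem 9.** *Let $L=\lceil1/\eta\rceil\ge2$. Every ratio attainable at exponent $\eta$ by arbitrary learners, even with task switching outputs, is at least $\alpha_2$ if $L=2$, and at least $4/(L\lambda)$ if $L\ge3$.*

For $L\ge3$, the quotient of $\alpha_L$ and this bound is $(\lambda/4)\coth(\lambda/4)\le1+\lambda^2/48<1.0035$.

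Both constructions use the profile (2), with $m_g=D^{g-1}$, $m=m_L$ and $B=ILm$. A successful heuristic of level $g$ needs time $c/(Lm_g)$, and an unsuccessful one needs time 1. Queries and prices are as before.

In each case we bound the null and planted costs, and show that the transcripts are at distance $o(1)$. Evaluating $\min(cost,1)$ on a fresh instance then proves the theorem. We fix the learner's coins and the values of $c$, assume that no query is repeated, and number the instances in order of first query. At most $N=\mathrm{poly}(D)$ instances are queried.

**Two Levels:** Level 1 has $m^8$ heuristics, which are always live. Level 2 consists of $m^2$ *banks*. Each bank has $m$ slots of $m^5$ heuristics, and its own independent live slot. In the null distribution all live bits are fair and independent. Every schedule still induces a plan, so its loss is at least $LV_2(c)$.

The secret consists of a heuristic $j^*$ of level 1, one bank, and one special heuristic in each slot of that bank, all chosen uniformly. The *key bit* of an instance is the bit of that bank's live special heuristic. In the planted distribution the bit of $j^*$ is the complement of the key bit. Thus $opt\le Ec$.

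Choose $\varepsilon>0$ with $\eta<1-\varepsilon$, and put $r=\lfloor m^{1-\varepsilon}\rfloor$ and $h=\lceil2/\varepsilon\rceil$. Call a bank *spread* for a set of instances if no slot is live on more than $h$ of them. For a fixed set of at most $r$ instances, a bank fails to be spread with probability at most $m(r/m)^{h+1}\le1/m$.

By Hoeffding's inequality, the level 2 data of the $N$ instances has the following properties with probability $1-o(1)$.

- For every set of at most $r$ instances, all but a $2m^{-1/4}$ fraction of the banks are spread. Here there are $\exp(O(m\log m))$ sets, each failing with probability $\exp(-\Omega(m^{3/2}))$.
- For every slot and every $h'\le h$ instances on which it is live, each bit pattern occurs in at least a $(1-m^{-2})2^{-h'}$ fraction of its heuristics. Here there are polynomially many events, each failing with probability $\exp(-\Omega(m))$.

This data is independent of the secret and has the same law in both experiments, so we condition on it. For any $r'\le r$ instances, every pattern of key bits now has probability at least $(1-o(1))2^{-r'}$. Hence the two experiments can be coupled, except with probability $o(1)$, until $j^*$ is queried more than $r$ times.

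In the null experiment $j^*$ is independent of the transcript. It therefore receives that many queries with probability $\tilde O(m^\eta)/r=o(1)$. This proves the case $L=2$.

**More Levels:** Each level now has $K=D^{4L}$ heuristics, divided into $m_g$ slots as before, and every slot is live. In the null distribution all bits are independent, and a bit of level $g$ equals 1 with probability $p_g=1-e^{-\lambda/m_g}\le1/m_g$.

Given a schedule, let $n_z(t)$ be the total price of the heuristics whose allocation at time $t$ is at least $z/(ILm_g)$, where $g$ is the heuristic's level. Then $\sum_zn_z(t)\le LIt$. An instance with $c=z/I$ is unsolved at time $t<1$ with probability $e^{-\lambda n_z(t)}$. Lemma 7, with $\varphi(y)=\lambda e^{-\lambda y}$ and $A^2=4/\lambda$, shows that the null loss is at least $(4/(L\lambda)-o(1))Ec$ as $I\to\infty$.

The secret again selects one special heuristic per slot. Let $\chi^g$ be the block of special bits in level $g$. Under the null law it is nonzero with probability exactly $p$. Put $\nu=1/(LI)$. A planted instance draws $\omega$ uniformly from $\{1,\dots,L\}$, and then draws the blocks independently, with the following densities relative to their null laws:
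$$f_{g,\omega}(\chi)=\nu+(1-\nu)\cdot\begin{cases}\mathbf 1[\chi\ne0]/p,&\omega=g,\\ \mathbf 1[\chi=0]/q,&\omega\ne g.\end{cases}$$
These densities lie in $[\nu,L]$ and average to 1 over $\omega$. So each block by itself has its null law.

Block $\omega$ is nonzero with probability at least $1-\nu$. The shares $1/(Lm_g)$ then give cost at most $c$, and they always give cost at most $L$. Thus $opt\le Ec+1/I=(1+o(1))Ec$ as $I\to\infty$.

Fix $I$. Since $\eta(L-1)<1$, the next lemma completes the proof of Theorem 9.

**Lemma 10.** *Fix $0<\varepsilon<1/4$. If a learner pays total price at most $KD^{1-4\varepsilon}$, then its null and planted transcripts are at distance $o(1)$.*

*Proof.* Put $\beta=D^{-L-1}$, $\theta=D^\varepsilon$ and $\Gamma=L/\nu$. Number the $M\le D^L$ slots by nondecreasing level.

In *game $i$*, the special heuristics of the first $i$ slots show their planted bits, and all other heuristics show independent null bits. Each query to one of these $i$ special heuristics independently raises an *alarm* with probability $\pi_g=D^{2\varepsilon-1}/m_g^2$, where $g$ is its level. The learner does not see alarms.

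Let $G_i(T)$ be the probability that game $i$ has transcript $T$ and no alarm. Then $G_0$ is the null law, and $G_M$ is pointwise at most the planted law. Suppose that slot $i$ has level $g$ and receives $n_i(T)$ queries. We claim that
$$G_i(T)\ge\Bigl(1-\beta-\frac{\theta\pi_gm_g\,n_i(T)}K\Bigr)G_{i-1}(T)-e_i(T), \tag{3}$$
where $e_i\ge0$ and $\sum_Te_i(T)\le\beta$. By the price bound, the fractions in (3) sum over $i$ to at most $D^{-\varepsilon}$. Iterating (3) therefore bounds the distance by $2M\beta+D^{-\varepsilon}=o(1)$.

*Generating the two games.* Let $X$ be the table of bits of slot $i$, with $N$ rows and $K'=K/m_g$ columns. Let $J$ be its special column. In both games the entries of $X$ are independent null bits, independent of $J$.

The coordinate of $\chi^g(x)$ belonging to slot $i$ is $X(x,J)$ in game $i$, and a fresh null bit in game $i-1$. Draw the other coordinates independently, and let $o(x)$ be their OR. Then draw $\omega(x)$ with probabilities $f_{g,\omega}(\chi^g(x))/L\in[\nu/L,1]$. The blocks of levels greater than $g$ are not used.

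Generate the special bits of each level $g'<g$ on demand. To answer a query, compare a fresh uniform variable with the conditional probability of a 1, given $\omega(x)$ and the earlier answers in that block. The density bounds make this probability at most $\Gamma p_{g'}$. So we need to *consult* $\omega(x)$ only when the uniform variable is at most $\Gamma p_{g'}$.

Given that such a query causes a consultation or an alarm, it causes an alarm with probability at least
$$\frac{\pi_{g'}}{\pi_{g'}+\Gamma p_{g'}}\ge\frac{D^{2\varepsilon}}{2\Gamma m_g}.$$
Put $r=m_gD^{-\varepsilon}$. The probability of more than $r$ consultations without an alarm is at most $\exp(-D^\varepsilon/(2\Gamma))\le\beta/2$.

Now fix $X$ and all other randomness, except for $J$, the fresh coordinates, the values $\omega(x)$, and the alarms of slot $i$. The run becomes a decision tree that reads values $\omega(x)$. Each leaf determines the transcript, the alarms of the other slots, and a *list* of triples $(x,o(x),\omega(x))$ with distinct instances $x$.

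Given $J=j$, the probability of a leaf in game $i$ is $\Lambda_j$ times its probability in game $i-1$, where
$$\Lambda_j=\prod_{x\text{ in the list}}\frac{\Pr[\omega(x)\mid o(x),X(x,j)]}{\Pr[\omega(x)\mid o(x)]}.$$
The numerator takes $X(x,j)$ as the coordinate of slot $i$. The denominator averages over a null bit in that coordinate.

*Averaging over columns.* We use an argument in the style of the soft covering lemma [1]. Fix a list of length at most $r$, and let $X$ be random. The variables $\Lambda_j$ are independent with mean 1. Each factor is at most $\Gamma$, and is at most $1/(1-p_g)$ when its bit is 0. Hence, for every fixed $h\ge2$ and large $D$,
$$E\Lambda_j^h\le\exp(O(p_gr))\le2.$$
Taking $h=\lceil(L+2)/\varepsilon\rceil+1$ gives $E\min(\Lambda_j,\theta)\ge1-2\theta^{1-h}\ge1-\beta/2$.

Independent nonnegative variables $W_j$ satisfy $\Pr[\sum W_j\le E\sum W_j-t]\le\exp(-t^2/(2\sum EW_j^2))$ [9]. Therefore
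$$\frac1{K'}\sum_j\min(\Lambda_j,\theta)\ge1-\beta, \tag{4}$$
except with probability $\exp(-K'\beta^2/16)\le\exp(-D^{L-1}/16)$. There are at most $(2LN+1)^r=\exp(O(D^{L-1-\varepsilon}\log D))$ lists. So with probability at least $1-\beta/2$, the table $X$ is *good*, meaning that (4) holds for all of them.

Take a good table and a leaf whose list has length at most $r$. Suppose that column $j$ is queried $b_j$ times on the way to this leaf. The probability of reaching it in game $i$ with no alarm from slot $i$, divided by its probability in game $i-1$, is
$$\frac1{K'}\sum_j\Lambda_j(1-\pi_g)^{b_j}\ge1-\beta-\frac{\theta\pi_g\,n_i(T)}{K'}.$$

Sum over such leaves that have transcript $T$ and no other alarm, and average over the fixed randomness. This gives (3). The term $e_i(T)$ is the probability, in game $i-1$, of transcript $T$ with no alarm and with either a bad table or more than $r$ consultations. ∎

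We have not closed the gap of $0.35\%$ for arbitrary learners when $L\ge3$, or the gap in Proposition 8. The lower bounds also leave open the regime in which $k$ is small compared with $B$.
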